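# Necessary and sufficient $L^1$-optimality conditions for bang-bang extremals away from Fuller points in circular restricted three-body problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats $L^1$-minimization in the circular restricted three-body problem (CRTBP), with constant or variable mass, fixed final time, and a target submanifold. A normal bang-bang extremal is considered under three assumptions: the primer vector is nonzero wherever the switching function is nonnegative, the final constraint is controllable to first order, and the extremal avoids the Fuller set. The last assumption holds whenever the switching function vanishes to order at most four. Switchings need not be regular, and nothing is assumed about conjugate or focal points. Strong-local optimality, strict or not, is proved to be equivalent to local optimality in an explicit finite-dimensional problem, in which each zero of the switching function is replaced by at most four switchings. For an analytic target, strict optimality is further equivalent to a condition on a finite Taylor expansion of a shooting function, and it implies a power-law growth of the cost. Finally, two transfers with a cubic switching are examined whose optimality is decided by a term of order five.

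## 1 Introduction

Fuel-optimal low-thrust transfers are usually computed from the Pontryagin Maximum Principle, and a further test is needed to know whether the computed extremal is a local minimizer. Building on Noble and Schättler [3], Chen, Caillau and Chitour gave such a test for fixed endpoints in Ref. [2]. Chen extended it to a target submanifold in the CRTBP in Ref. [1]. The main result there, Theorem 2, states that a bang-bang extremal with regular switchings is a strict strong-local optimum if two no-fold conditions hold and a certain matrix is positive definite on the tangent space of the target.

Free final time was treated in Ref. [4]. For polyhedral control sets, sufficient conditions come from the Hessian of a problem in the switching times; see Ref. [5] and, for $L^1$ costs, Ref. [6]. The theories in Refs. [7, 8] relate positivity of a second variation to quadratic growth of the cost, and singular $L^1$ extremals are studied in Ref. [10]. The closest recent work is that of Agrachev and Motta [9]. For piecewise regular extremals with fixed endpoints, they prove that the absence of conjugate points is sufficient for optimality and that a bound on a Maslov index is necessary.

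All of these conditions are of second order, so they leave open the case of a degenerate second variation. Moreover, the tests in Refs. [1–6, 9] require regular switchings. This requirement fails when an arc is created or destroyed during a continuation, and a better trajectory may then have more arcs than the extremal under test.

The present paper removes both restrictions together. Under Assumptions 1–3 below (nonzero primer vector, no Fuller point, first-order controllability of the final constraint), Theorem 1 gives a finite-dimensional condition that is necessary and sufficient for strong-local optimality. These assumptions hold in the setting of Ref. [1, Theorem 2]. If the target is analytic, Theorem 2 shows that every strict optimum satisfying them is detected at some finite order. The proofs rest on two estimates. The first shows that penalizing the state at finitely many times makes the extremal strictly optimal, whatever the order of its switchings (Lemma 3). The second shows that five switchings clustering outside the Fuller set are never optimal (Lemma 5).

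Several tools are borrowed. Reduction to broken extremals goes back to Morse [11], the penalty is a proximal term in the sense of Moreau [12], and the change of variables in Lemma 3 is Goh's [13]. Bounding the number of switchings by a second variation is a method of Agrachev and Gamkrelidze [14]. The passage to finite order uses results of Łojasiewicz [17, 18].

Sect. 2 formulates the problem, and Sect. 3 recalls the necessary conditions and defines the Fuller set. The optimality conditions are established in Sect. 4, and their implementation is discussed in Sect. 5. Sect. 6 applies them to transfers that second-order tests do not decide.

## 2 Definitions and notations

The usual rotating frame $OXYZ$ and non-dimensional units are used. The primaries have masses $1-\mu$ and $\mu$ and lie at $r_1=(-\mu,0,0)^T$ and $r_2=(1-\mu,0,0)^T$. States are columns and costates are rows. The letters $C$ and $\alpha$ denote positive constants that may change from line to line.

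### 2.1 Dynamics

The mass $m$ of the spacecraft is scaled so that the maximum thrust is one. With throttle $\rho\in[0,1]$ and thrust direction $\omega\in\mathbb S^2$, the motion obeys
$$
\dot r=v,\qquad \dot v=Kv+g(r)+\frac{\rho\,\omega}{m},\qquad \dot c=\rho,\qquad m=m_0-\beta c, \tag{1}
$$
where $\beta\ge0$, $Kv=(2v_Y,-2v_X,0)^T$, and
$$
g(r)=(X,Y,0)^T-(1-\mu)\frac{r-r_1}{|r-r_1|^3}-\mu\frac{r-r_2}{|r-r_2|^3}.
$$
The state is $x=(r,v,c)$. Using the consumption $c$ instead of $m$ covers $\beta=0$ and $\beta>0$ at once. Eq. (1) reads $\dot x=f_0(x)+\rho f_1(x,\omega)$ with $f_1=(0,\omega/m,1)$. The state space $\mathcal X$ consists of the points outside both bodies with $m\ge m_c$, where $m_c>0$ is the dry mass.

### 2.2 $L^1$-minimization problem

Fix $x_0=(r_0,v_0,0)$ and $t_f>0$. A *trajectory* is a solution of Eq. (1) in $\mathcal X$ on $[0,t_f]$, issued from $x_0$, with a measurable control. It is called *relaxed* if only $|\omega|\le1$ is required.

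Let $\phi$ be a $C^2$ function of $(r,v,m)$ with values in $\mathbb R^l$, regarded as a function of $x$, with $d\phi$ of rank $l$ on $\mathcal M=\{\phi=0\}$. A trajectory is *admissible* if $x(t_f)\in\mathcal M$. The problem is to minimize
$$
J(x)=\int_0^{t_f}\rho\,dt=c(t_f)
$$
over admissible trajectories.

## 3 Necessary conditions

### 3.1 Pontryagin Maximum Principle

A normal extremal [19] is an admissible trajectory together with a costate $p=(p_r,p_v,p_c)$ and a multiplier $\nu$ such that
$$
\dot p_r=-p_v\,dg(r),\qquad \dot p_v=-p_r-p_vK,\qquad \dot p_c=-\beta\rho\,p_v\omega/m^2, \tag{2}
$$
$$
p(t_f)=\nu\,d\phi(x(t_f))-dc,\qquad dc=(0,0,1), \tag{3}
$$
and such that the control maximizes $p(f_0+\rho f_1)$. In the notation of Ref. [1], $p_c=-1-\beta p_m$. Put
$$
P=|p_v|,\qquad H_0=pf_0,\qquad H_1=P/m+p_c,\qquad \sigma(t)=H_1(x(t),p(t)).
$$
The maximum condition says that
$$
\rho\,p_v\omega=\rho P, \tag{4}
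$$
that $\rho=1$ where $\sigma>0$ (burn arcs), and that $\rho=0$ where $\sigma<0$ (coast arcs). Eqs. (1), (2) and (4) alone imply
$$
\dot\sigma=\dot P/m,\qquad \frac{d}{dt}(mp_c)=-\beta\rho\sigma . \tag{5}
$$

**Definition 1.** An extremal is *bang-bang* if $\sigma$ has finitely many zeros $t_1<\dots<t_k$ in $[0,t_f]$. A zero is a *switching time* if $\sigma$ changes sign there, and the switching is *regular* if $\dot\sigma\neq0$. Every other zero, including a zero at $0$ or $t_f$, is a *contact time*.

### 3.2 Singular solutions and the Fuller set

By Eq. (2), $\ddot p_v=p_v\,dg(r)-\dot p_vK$. Hence, where $p_v\ne0$, the first three time derivatives of $P$ are analytic functions $P_1,P_2,P_3$ of $(x,p)$ that do not involve the control. Under Eq. (4) the fourth derivative is, almost everywhere,
$$
P^{(4)}=A+\rho B,\qquad B=\frac1m\,p_v\,d^2g(r)[\omega,\omega],\qquad \omega=p_v^T/P, \tag{6}
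$$
with $A$ analytic in $(x,p)$. On a singular arc, $H_1=P_1=P_2=P_3=A+\rho B=0$, and Kelley's condition is $B\le0$.

**Definition 2.** The *Fuller set* is
$$
\mathcal S_0=\{(x,p):\ p_v\neq0,\ H_1=P_1=P_2=P_3=0,\ A\ge0\ge A+B\}.
$$

This is the part of the singular set $\mathcal S$ of Ref. [1] on which $A+\rho B=0$ has a solution $\rho\in[0,1]$. It contains the junctions of chattering and singular arcs described in Ref. [15].

**Remark 1.** Suppose that a bang-bang extremal meets $\mathcal S_0$ at $t_i$. By Eqs. (5) and (6), on each side of $t_i$,
$$
\sigma=\frac{A+\rho B}{24m}(t-t_i)^4+O(|t-t_i|^5).
$$
The sign of $\sigma$ forces $A=0$ on a coast side and $A+B=0$ on a burn side. So the extremal avoids $\mathcal S_0$ if each zero of $\sigma$ has order at most four on at least one side.

## 4 Necessary and sufficient optimality conditions for bang-bang extremals

Fix a normal bang-bang extremal $(\bar x,\bar p)$ with $\bar m(t_f)>m_c$. Denote its control by $(\bar\rho,\bar\omega)$, its multiplier by $\bar\nu$, its cost by $\bar J$, and the zeros of $\bar\sigma$ by $t_i$. Set $\bar\omega=\bar p_v^T/\bar P$ wherever $\bar P>0$.

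**Definition 3.** The trajectory $\bar x$ is a *strong-local optimum* if $J(x)\ge\bar J$ for all admissible $x$ with $\|r-\bar r\|_\infty$ small enough. It is *strict* if equality holds only for $x=\bar x$.

Only positions are compared here. The following lemma shows that comparing full states, as in Ref. [1], gives the same notion.

**Lemma 1.** *If trajectories $x^n$ satisfy $r^n\to\bar r$ uniformly and $\limsup J(x^n)\le\bar J$, then $x^n\to\bar x$ uniformly.*

*Proof.* By Eq. (1), $v^n$ and $\dot v^n$ are bounded. Hence $v^n\to\bar v$ uniformly, and $\rho^n\omega^n/m^n\to\bar\rho\bar\omega/\bar m$ weakly-\*. On every interval, therefore, $\liminf\int\rho^n/m^n\ge\int\bar\rho/\bar m$.

Now $\int_0^t\rho/m$ is a fixed continuous increasing function of $c(t)$. So the hypothesis on $J$ gives the reverse inequality for the upper limit on $[0,t_f]$. Splitting this interval at $t$ yields $c^n(t)\to\bar c(t)$. The convergence is uniform since $|\dot c^n|\le1$. ∎

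**Assumption 1.** $\bar p_v(t)\ne0$ whenever $\bar\sigma(t)\ge0$.

**Assumption 2.** The extremal does not meet $\mathcal S_0$.

**Assumption 3.** If a solution $\tilde p$ of Eq. (2) along $\bar x$ has $\tilde p(t_f)=\tilde\nu\,d\phi(\bar x(t_f))$, has $\tilde p_v^T$ collinear with $\bar\omega$ on the burn arcs, and has $\tilde pf_1(\bar x,\bar\omega)=0$ at all switching times, then $\tilde\nu=0$.

To interpret Assumption 3, vary the direction by $w\perp\bar\omega$ on the burn arcs, and move each switching time so as to add a burn time $a_i\in\mathbb R$. The first variation of $\tilde\nu\phi(x(t_f))$ is
$$
\int\bar\rho\,\tilde p_vw/\bar m\,dt+\sum_i a_i\,\tilde pf_1(t_i).
$$
So the assumption says that the first variations of $\phi(x(t_f))$ of this kind span $\mathbb R^l$.

**Remark 2.** All three assumptions hold in the setting of Ref. [1, Theorem 2]. The Jacobi fields used there are defined under Assumption 1, with regular switchings as the only zeros of $\bar\sigma$. This gives Assumption 2. These fields are variations of the kind just described, so the invertibility of $\partial x(t_f)/\partial p_0$ required there gives Assumption 3.

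### 4.1 Parameterized family of broken extremals

Fix nodes $0=\tau_0<\dots<\tau_N=t_f$, with $N\ge2$, such that no interior node is a zero of $\bar\sigma$. Each cell $[\tau_{j-1},\tau_j]$ is required to contain at most one zero and to have length at most the constant $h_0$ of Lemma 3. Put
$$
\Pi(x)=\big(x(\tau_j)-\bar x(\tau_j)\big)_{j=1}^N .
$$
Let $n_i$ be the least $n\in\{1,2,3\}$ with $P_n\ne0$ at $t_i$. If there is none, let $n_i=3$ for a switching time and $n_i=4$ for a contact time. For an interior zero, $n_i$ is odd exactly when $t_i$ is a switching time.

**Definition 4.** Choose an initial costate $p_0$, jumps $\eta=(\eta_1,\dots,\eta_N)$, a multiplier $\nu$, and times $s_{i1}\le\dots\le s_{in_i}$ in $[0,t_f]$ near each $t_i$. The parameter
$$
\pi=\big(p_0-\bar p(0),\ \eta,\ \nu-\bar\nu,\ (s_{ij}-t_i)\big)
$$
ranges near $0$ in a closed polyhedral cone $\mathcal K$. Let $\rho_\pi$ be the $\{0,1\}$-valued throttle that equals $\bar\rho$ at $\tau_1$ and changes value at every $s_{ij}$, counted with multiplicity.

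The *broken extremal* $(x_\pi,p_\pi)$ starts at $(x_0,p_0)$, follows the Hamiltonian flow of $H_0+\rho_\pi H_1$, and satisfies $p_\pi(\tau_j+)=p_\pi(\tau_j-)+\eta_j$ for $1\le j\le N$.

**Definition 5.** The *shooting function* $\Phi(\pi)$ has the following components:

- $\phi(x_\pi(t_f))$;
- $p_\pi(t_f+)-\nu\,d\phi(x_\pi(t_f))+dc$;
- $\sigma_\pi(s_{ij})$, when $t_i$ is a switching time;
- $(s_{ij}-t_i)\,\sigma_\pi(s_{ij})$, when $t_i$ is a contact time.

At $t_f$, the value of $\sigma_\pi$ is taken before the jump. The *reduced cost* is
$$
F(\pi)=J(x_\pi)-\bar J+|\eta|^4 .
$$

The function $F$ is a polynomial, because $J(x_\pi)$ is affine in the $s_{ij}$. The values of $(x_\pi,p_\pi)$ at the nodes and at the $s_{ij}$ are finite compositions of translations and of the flows of $H_0$ and $H_0+H_1$. By Assumption 1, they extend analytically to a full neighborhood of $\pi=0$. Thus $\Phi$ is $C^1$, it is analytic if $\phi$ is, and $\Phi(0)=0$.

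### 4.2 Comparison of costs

Fix $\varepsilon_0>0$ such that the closed $\varepsilon_0$-neighborhood of $\bar x([0,t_f])$ lies in the interior of $\mathcal X$. The *tube* is the set of relaxed trajectories with $\|x-\bar x\|_\infty\le\varepsilon_0$.

**Lemma 2.** *Let $\hat x$ be in the tube. Let $\hat p$ satisfy Eqs. (2) and (4) along $\hat x$, with jumps $\eta_j$ at the nodes and with $\hat p(t_f+)=\hat\nu\,d\phi(\hat x(t_f))-dc$. For $x$ in the tube, put*
$$
z=r-\hat r,\quad y=c-\hat c,\quad \xi(t)=\int_0^t\Big(\frac\rho m-\frac{\hat\rho}{\hat m}\Big),\quad R=g(r)-g(\hat r)-dg(\hat r)z,
$$
$$
\mathcal E=-\hat\sigma(\rho-\hat\rho)e^{\beta\xi}+\frac\rho m(\hat P-\hat p_v\omega).
$$
*Then, with $\Delta$ denoting the value at $x$ minus the value at $\hat x$,*
$$
\Delta J+\eta\cdot\Delta\Pi-\hat\nu\,\Delta\phi=\int_0^{t_f}\Big[\mathcal E-\hat p_vR-\hat\rho\hat\sigma\,(e^{\beta\xi}-1-\beta\xi)\Big]dt+O(|\Delta\Pi|^2). \tag{7}
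$$
*The remainder is uniform for bounded $\hat p$ and $\hat\nu$, and its constant does not depend on the nodes.*

*Proof.* One has $\hat m/m=e^{\beta\xi}$ and $\xi=\int_0^y(\hat m-\beta c')^{-1}dc'$. So $\xi$ and $y$ have the same sign and comparable size, and $\hat m\xi=y+O(y^2)$. Eqs. (1), (2) and (4) give
$$
\frac d{dt}\big[\hat p_rz+\hat p_v(v-\hat v)\big]=\hat p_vR+\hat P\dot\xi-\frac\rho m(\hat P-\hat p_v\omega).
$$
By Eq. (5),
$$
\hat P\dot\xi+\frac d{dt}(\hat m\hat p_c\xi)=\hat\sigma(\hat m\dot\xi-\beta\hat\rho\xi)=\hat\sigma(\rho-\hat\rho)e^{\beta\xi}+\hat\rho\hat\sigma(e^{\beta\xi}-1-\beta\xi).
$$
Hence the integrand in Eq. (7) is minus the derivative of
$$
\hat p_rz+\hat p_v(v-\hat v)+\hat m\hat p_c\xi=\hat p(x-\hat x)+O(y^2).
$$
Integrate over each cell, add the results, and expand $\phi$ to first order. ∎

Distances between controls are measured by
$$
d(x)=\int_0^{t_f}\big(|\rho-\bar\rho|+|\rho\omega-\bar\rho\bar\omega|\big)dt .
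$$
In the tube, $\|x-\bar x\|_\infty\le Cd(x)$ by Gronwall's inequality.

**Lemma 3.** *Under Assumption 1 there is $h_0>0$ with the following property. For nodes as in Sect. 4.1, there are $\lambda,\alpha>0$ such that every $x$ in the tube satisfies*
$$
J(x)-\bar J-\bar\nu\phi(x(t_f))+\lambda|\Pi(x)|^2\ge\alpha\,d(x)^4 . \tag{8}
$$

*Proof.* Apply Lemma 2 with $(\hat x,\hat p)=(\bar x,\bar p)$. Both terms of $\mathcal E$ are then nonnegative. Let $E=\int\mathcal E$, and let $h\le1$ be the largest cell length. The constants $C$ in this proof do not depend on the nodes.

Choose a neighborhood $U$ of $\{\bar\sigma\ge0\}$ on which $\bar P$ is bounded away from zero, and a $C^1$ function $\varpi:[0,t_f]\to\mathbb R^3$ equal to $\bar\omega$ on $U$. Put $W=\rho(\omega-\varpi)/m$. On $U$ one has $\bar P-\bar p_v\omega\ge\bar P|\omega-\bar\omega|^2/2$. Off $U$ one has $\bar\rho=0$ and $\bar\sigma\le-\alpha$. Therefore $|W|^2\le C\mathcal E$ everywhere.

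The variable $\psi=v-\bar v-\xi\varpi$ satisfies
$$
\dot z=\psi+\xi\varpi,\qquad \dot\psi=K\psi+dg(\bar r)z+(K\varpi-\dot\varpi)\xi+W+R. \tag{9}
$$
For a cell $I=[\tau_{j-1},\tau_j]$, let
$$
D=D_j=|(x-\bar x)(\tau_{j-1})|+|(x-\bar x)(\tau_j)|+\int_I|W|\,dt .
$$
These numbers are bounded, and $\sum_jD_j^2\le C(|\Pi|^2+hE)$ by the Cauchy–Schwarz inequality. With norms taken on $I$, Eq. (9) gives
$$
\|z\|_\infty+\|\psi\|_\infty\le C(D+\|\xi\|_1). \tag{10}
$$
We claim that, for small $h$,
$$
\|y\|_1+\|z\|_\infty+\|\bar\sigma y\|_\infty+\|\rho-\bar\rho\|_1^2\le CD. \tag{11}
$$

If $I$ contains no switching time, then $\dot y=\rho-\bar\rho$ has one sign on $I$. So $\|y\|_\infty\le D$ and $\|\dot y\|_1\le D$, and the claim follows from Eq. (10).

Suppose that $\bar\rho$ switches from $0$ to $1$ at $t_i\in I$; the opposite case is symmetric. Then $y$ is nondecreasing before $t_i$ and nonincreasing after it. So $y\ge-D$ and $\xi\ge-CD$, which gives $\|\xi\|_1\le|\int_I\xi|+ChD$. Integrating the first equation of (9) and projecting on the unit vector $\varpi(t_i)$ gives
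$$
\Big|\int_I\xi\Big|\le D+h\|\psi\|_\infty+Ch\|\xi\|_1 .
$$
For small $h$, these inequalities and Eq. (10) yield $\|\xi\|_1+\|y\|_1+\|z\|_\infty\le CD$.

By the monotonicity of $y$ on each side, $|t-t_i|\,|y(t)|\le\|y\|_1+hD$. This bounds $\bar\sigma y$, since $|\bar\sigma|\le C|t-t_i|$. Finally, as $|\dot y|\le1$,
$$
\tfrac14\|\dot y\|_1^2\le\int_I|t-t_i|\,|\dot y|=\Big|\int_I(t-t_i)\dot y\Big|\le\|y\|_1+hD .
$$
This proves Eq. (11).

The last two terms under the integral in Eq. (7) now contribute at most
$$
C\int_0^{t_f}(|z|^2+|\bar\sigma|y^2)\le C\sum_jD_j^2\le C|\Pi|^2+ChE .
$$
Choose $h_0$ so that also $Ch_0\le1/2$, and take $\lambda$ large. The left side of Eq. (8) is then at least $E/2+|\Pi|^2$. Since $\rho\omega-\bar\rho\bar\omega=mW+(\rho-\bar\rho)\varpi$, Eq. (11) gives $d(x)\le C\sum_jD_j^{1/2}$. Eq. (8) follows, with $\alpha$ depending on $N$. ∎

### 4.3 Reduction to the family

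Assumptions 1–3 are in force from now on. Let $x^n\to\bar x$ uniformly be trajectories, not necessarily admissible, whose throttles are $\{0,1\}$-valued with finitely many switchings. For each $n$, minimize
$$
J_n(x)=J(x)+\lambda|\Pi(x)-\Pi(x^n)|^2
$$
over those $x$ in the tube that satisfy $\phi(x(t_f))=\phi(x^n(t_f))$ and whose throttle is $\{0,1\}$-valued with no more switchings than that of $x^n$.

A minimizer exists. Indeed, such throttles form a compact subset of $L^1$, the thrusts $\rho\omega$ are weakly-\* compact, and the bound $|\rho\omega|\le\rho$ passes to the limit. Denote a minimizer by $\hat x$, omitting the index $n$.

**Lemma 4.** *For large $n$, $\hat x$ has a costate $\hat p$ as in Lemma 2, with $\eta=2\lambda(\Pi(\hat x)-\Pi(x^n))^T$ and with $\hat\sigma=0$ at every switching of $\hat\rho$. As $n\to\infty$, $(\hat x,\hat p)\to(\bar x,\bar p)$ uniformly, $\hat\nu\to\bar\nu$ and $\eta\to0$. Outside any given neighborhood of $\{t_1,\dots,t_k\}$, one has $\hat\rho=\bar\rho$ for large $n$.*

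*Proof.* We have $J_n(\hat x)\le J(x^n)\to\bar J$, $\Pi(x^n)\to0$ and $\phi(\hat x(t_f))\to0$. So Eq. (8) gives $d(\hat x)\to0$, and the tube constraint is inactive for large $n$.

Keep the order of the arcs fixed, and regard as free those switching times of $\hat\rho$ that are not nodes. The hybrid maximum principle [16] gives $p^0\ge0$ and $\hat\nu$ with $p^0+|\hat\nu|=1$, and a costate with these properties:

- it satisfies Eqs. (2) and (4);
- its jumps at the nodes are $2\lambda p^0(\Pi(\hat x)-\Pi(x^n))^T$;
- its final value is $\hat\nu\,d\phi-p^0dc$;
- the Hamiltonian is continuous at the free switching times, that is, $\hat\sigma=0$ there.

Along any subsequence on which $(p^0,\hat\nu)\to(p^0_*,\nu_*)$, the costates converge uniformly to a solution $p_*$ of Eq. (2) along $\bar x$. Eq. (4) passes to the limit. Every switching time of $\bar\rho$ is a limit of free switchings of $\hat\rho$, so $p_*f_1=0$ there. Assumption 3, applied to $p_*-p_*^0\bar p$, gives $\nu_*=p^0_*\bar\nu$. Hence $p^0_*>0$, and division by $p^0$ gives the stated convergence.

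Since $\hat\sigma\to\bar\sigma$ uniformly, the free switchings approach the zeros of $\bar\sigma$. A switching at an interior node would then be the only one in a fixed neighborhood of that node. This contradicts $d(\hat x)\to0$. ∎

**Lemma 5.** *For large $n$, $\hat\rho$ has at most $n_i$ switchings in the cell containing $t_i$.*

*Proof.* By Eq. (5), $\dot{\hat P}$ vanishes between any two switchings in the cell. If one of $P_1,P_2,P_3$ is nonzero at $t_i$, the claim follows from Rolle's theorem and Lemma 4.

Otherwise it suffices to exclude five switchings, because their number is odd when $t_i$ is a switching time. Suppose that, along a subsequence, there are consecutive switchings $s_1<\dots<s_5$ tending to $t_i$. Put
$$
L_1=s_3-s_1,\qquad L_2=s_5-s_3,\qquad L=L_1+L_2 .
$$
All $O$-terms in $L$ below are uniform in $n$.

*Step 1: the sign of $B$.* The function $\hat P^{(3)}$ has two zeros in $[s_1,s_5]$. Averaging Eq. (6) between them and passing to the limit gives $A_*+\rho_*B_*=0$ for some $\rho_*\in[0,1]$. Here $A_*$, $B_*$ and $m_*$ denote values on the reference extremal at $t_i$. By Assumption 2, $B_*>0$. Since $|A_*+\rho B_*|=|\rho-\rho_*|B_*\le B_*$,
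$$
M:=\operatorname*{ess\,sup}_{[s_1,s_5]}|\hat P^{(4)}|\le B_*+o(1).
$$

*Step 2: the slopes at the switchings.* Each of the first three derivatives of $\hat P$ vanishes somewhere in $[s_1,s_5]$. So on this interval $\dot{\hat P}=O(L^3)$, $\ddot{\hat P}=O(L^2)$ and $\ddot{\hat\sigma}=O(L^2)$. Consequently
$$
|\hat\sigma|\le C(s_{j+1}-s_j)^2L^2\quad\text{on }[s_j,s_{j+1}]. \tag{12}
$$
By Eq. (5), $\hat P(s_{j+1})-\hat P(s_j)=\beta\int_{s_j}^{s_{j+1}}\hat\rho\hat\sigma$. The divided differences of $\hat P$ therefore satisfy
$$
\hat P[s_j,s_{j+1}]=O\big((s_{j+1}-s_j)^2L^2\big),\quad \hat P[s_j,s_{j+1},s_{j+2}]=O\big((s_{j+2}-s_j)L^2\big),\quad \hat P[s_1,\dots,s_4]=O(L^2).
$$
By Newton's formula, the cubic interpolating $\hat P$ at $s_1,\dots,s_4$ has derivative $O(L_1^2L^2)$ at $s_1$ and at $s_3$. At $s_j$, this derivative differs from $\dot{\hat P}(s_j)$ by at most $\frac M{24}\prod_{j'\le4,\,j'\ne j}|s_j-s_{j'}|$. The same argument applies to $s_2,\dots,s_5$. Hence
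$$
\frac{|\dot{\hat P}(s_j)|}{L_1^2}\le\frac M{24}(s_4-s_j)+O(L^2)\quad(j=1,3),\qquad
\frac{|\dot{\hat P}(s_j)|}{L_2^2}\le\frac M{24}(s_j-s_2)+O(L^2)\quad(j=3,5).
$$
Let $a_1=1/L_1$, $a_5=1/L_2$ and $a_3=-a_1-a_5$. Using $a_3^2\le2a_1^2+2a_5^2$, we obtain
$$
\sum_{j=1,3,5}|\dot{\hat\sigma}(s_j)|\,a_j^2\le\frac{B_*}{m_*}\frac L6+o(L). \tag{13}
$$

*Step 3: a variation.* Fix $n$, and keep the direction $\hat\omega(t)=\hat p_v^T/\hat P$ as a function of time. Move $s_1,s_3,s_5$ so as to add the burn times $\varepsilon a_1,\varepsilon a_3,\varepsilon a_5$. Let $\Lambda$ be the continuous function that vanishes outside $[s_1,s_5]$, equals $1$ at $s_3$, and is affine on $[s_1,s_3]$ and on $[s_3,s_5]$.

The first variation $(z',v',y')$ of the state with respect to $\varepsilon$ has $y'=\dot\Lambda$. The function $\psi'=v'-\dot\Lambda\hat\omega/\hat m$ is continuous, and
$$
\dot z'=\psi'+\dot\Lambda\,\frac{\hat\omega}{\hat m},\qquad \dot\psi'=K\psi'+dg(\hat r)z'+\dot\Lambda\,\frac{K\hat\omega-\dot{\hat\omega}}{\hat m}.
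$$
The coefficients of $\dot\Lambda$ are uniformly Lipschitz on $[s_1,s_5]$. Subtracting $\Lambda$ times these coefficients from $(z',\psi')$ leaves a linear system with forcing $O(\Lambda)$. Hence $z'=\Lambda\hat\omega/\hat m+O(L)$ on $[0,t_f]$, and the first variation of $\Pi$ is $O(L)$.

It remains to restore the final constraint. By Assumption 3, there are $l$ variations of the direction and of the switching times of $\bar x$ whose effects on $\phi$ form a basis of $\mathbb R^l$. Their direction parts may be taken continuous, with compact support in $\{\bar\sigma>0\}$. Apply them to $\hat x$, normalizing the direction and moving one switching of $\hat\rho$ near each switching time of $\bar\rho$. In the present cell, the switching used is $s_2$.

By Lemma 4, the resulting $l\times l$ Jacobian converges to an invertible matrix. The implicit function theorem gives a $C^1$ family of competitors $x_\varepsilon$ for $J_n$, in which the correcting parameters have derivative $O(L)$ at $\varepsilon=0$. The estimates of $z'$ and of the variation of $\Pi$ persist, and now $y'=\dot\Lambda+O(L)$.

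*Step 4: the cost.* Apply Eq. (7) to $x_\varepsilon$. Its left side is $\Delta J_n-\lambda|\Delta\Pi|^2$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$.

A shift by $\varepsilon a$ at a zero $s$ of $\hat\sigma$ contributes at most $|\dot{\hat\sigma}(s)|a^2/2$ through $\mathcal E$. The corrections and the terms in $\Delta\Pi$ contribute $O(L^2)$. So does the exponential term, by Eq. (12). Therefore
$$
\limsup_{\varepsilon\to0}\frac{2\,\Delta J_n}{\varepsilon^2}\le\sum_{j=1,3,5}|\dot{\hat\sigma}(s_j)|a_j^2-\int\frac{\hat B}{\hat m}\Lambda^2dt+O(L^2)\le\frac{B_*}{m_*}\Big(\frac L6-\frac L3\Big)+o(L),
$$
by Eq. (13) and $\int\Lambda^2=L/3$. The right side is negative for large $n$, which contradicts the minimality of $\hat x$. ∎

**Proposition 1.** *For every sufficiently small $\delta>0$ there is $\varepsilon>0$ with the following property. For every admissible $x$ with $\|x-\bar x\|_\infty<\varepsilon$, there is $\pi\in\mathcal K$ with $|\pi|\le\delta$ such that*
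$$
\Phi(\pi)=0,\qquad F(\pi)\le J(x)-\bar J,\qquad |\Pi(x)|\le C|\pi| . \tag{14}
$$

*Proof.* By Lemmas 4 and 5, for large $n$ the minimizer $\hat x$ equals $x_\pi$ for some $\pi\in\mathcal K$, and $\pi\to0$. If $\hat\rho$ has fewer than $n_i$ switchings near $t_i$, the list of $s_{ij}$ is completed as follows. At a switching time, the single switching is repeated three times. At a contact time, the missing entries are set equal to $t_i$. All components of $\Phi(\pi)$ except possibly $\phi$ then vanish.

The sequence $x^n$ was arbitrary. So there is $\varepsilon>0$ such that every trajectory $x$ with $\|x-\bar x\|_\infty<\varepsilon$ and a piecewise constant $\{0,1\}$-valued throttle admits such a $\pi$, with $|\pi|\le\delta$ and
$$
\phi(x_\pi(t_f))=\phi(x(t_f)),\qquad \eta^T=2\lambda\big(\Pi(x_\pi)-\Pi(x)\big),\qquad J(x_\pi)+\frac{|\eta|^2}{4\lambda}\le J(x).
$$

An arbitrary throttle is a weak-\* limit of throttles of this kind. With $\omega$ kept fixed, the trajectories converge uniformly. By compactness of $\mathcal K\cap\{|\pi|\le\delta\}$, the same conclusions hold for every trajectory with $\|x-\bar x\|_\infty<\varepsilon$.

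If $x$ is admissible, then $\Phi(\pi)=0$. The remaining claims follow from $|\eta|^4\le|\eta|^2/(4\lambda)$ for small $\delta$ and from $|\Pi(x_\pi)|\le C|\pi|$. ∎

### 4.4 The optimality conditions

**Condition 1.** $F(\pi)\ge0$ for all small $\pi\in\mathcal K$ with $\Phi(\pi)=0$.

**Condition 2.** $F(\pi)>0$ for all small $\pi\in\mathcal K\setminus\{0\}$ with $\Phi(\pi)=0$.

**Theorem 1.** *Let $(\bar x,\bar p)$ be a normal bang-bang extremal with $\bar m(t_f)>m_c$ that satisfies Assumptions 1–3, and let the nodes be chosen as in Sect. 4.1. Then $\bar x$ is a strong-local optimum if and only if Condition 1 holds. It is a strict strong-local optimum if and only if Condition 2 holds.*

*Proof.* *Sufficiency.* By Lemma 1, it is enough to consider admissible $x$ with $J(x)\le\bar J$ and $\|x-\bar x\|_\infty$ small. Take $\pi$ from Proposition 1. Condition 1 gives $J(x)\ge\bar J$. Condition 2 gives $\pi=0$, hence $\Pi(x)=0$, and then $x=\bar x$ by Eq. (8).

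*Necessity.* If $\pi\in\mathcal K$ is small and $\Phi(\pi)=0$, then $x_\pi$ is admissible and close to $\bar x$. So optimality implies Condition 1.

Suppose that $\bar x$ is strict and that also $F(\pi)\le0$. Then $x_\pi=\bar x$ and $\eta=0$. Each switching time of $\bar\rho$ is one of the corresponding $s_{ij}$, so $p_\pi f_1=0$ there. Assumption 3, applied to $p_\pi-\bar p$, gives $\nu=\bar\nu$ and $p_\pi=\bar p$. The zeros of $\bar\sigma$ are isolated, so $\Phi(\pi)=0$ forces $s_{ij}=t_i$ for all $i,j$. Thus $\pi=0$. ∎

The proof of necessity used only the competitors $x_\pi$. This gives the following consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\bar x$ is a (strict) strong-local optimum as soon as it is one among the admissible trajectories with a throttle of the form $\rho_\pi$. These have at most three switchings near each switching time, at most four near each contact time, and no others.*

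Now let $\phi$ be analytic, and let $\Phi^{[q]}$ be the Taylor polynomial of degree $q$ of $\Phi$ at $0$.

**Condition 3 (of order $q\ge2$).** There is $\alpha>0$ such that, for all small $\pi\in\mathcal K$,
$$
\max\{F(\pi),0\}+|\Phi^{[q]}(\pi)|\ge\alpha|\pi|^q .
$$

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\phi$ be analytic. Then $\bar x$ is a strict strong-local optimum if and only if Condition 3 holds for some integer $q\ge2$. In that case there are $\alpha,\varepsilon>0$ such that*
$$
J(x)\ge\bar J+\alpha\,d(x)^{2q} \tag{15}
$$
*for every admissible $x$ with $\|r-\bar r\|_\infty<\varepsilon$.*

*Proof.* The Łojasiewicz inequality [17, Theorem 6.4] states the following. If $G_1,G_2$ are continuous subanalytic functions on a compact subanalytic set and $G_1^{-1}(0)\subset G_2^{-1}(0)$, then $|G_1|\ge\alpha|G_2|^q$ for some $\alpha,q>0$.

If $\bar x$ is strict, Condition 2 allows us to take $G_1=\max\{F,0\}+|\Phi|$ and $G_2=|\pi|$ on $\mathcal K\cap\{|\pi|\le\delta\}$. The exponent may be increased to an integer $q\ge2$. Since $\Phi-\Phi^{[q]}=O(|\pi|^{q+1})$, Condition 3 follows.

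Conversely, Condition 3 and the same remainder estimate give $F(\pi)\ge\alpha|\pi|^q$ at all small zeros of $\Phi$ in $\mathcal K$. By Eq. (14), $J(x)-\bar J\ge\alpha|\Pi(x)|^q$ for admissible $x$ uniformly close to $\bar x$. Eq. (8) then gives $d(x)^4\le C(J(x)-\bar J)^{2/q}$, which is Eq. (15).

By Lemma 1, if $\varepsilon$ is small, every other admissible trajectory with $\|r-\bar r\|_\infty<\varepsilon$ has $J\ge\bar J+\varepsilon$. Since $d$ is bounded, Eq. (15) holds for these too after $\alpha$ is decreased. ∎

**Corollary 2.** *Under the hypotheses of Theorem 2, suppose that $\bar x$ is not a strict strong-local optimum. Then there is an analytic arc $\pi(\varepsilon)$ with $\pi(0)=0$ such that, for small $\varepsilon>0$, $x_{\pi(\varepsilon)}$ is admissible and differs from $\bar x$. Its cost is less than $\bar J$ if $\bar x$ is not a strong-local optimum, and equal to $\bar J$ otherwise.*

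*Proof.* By the curve selection lemma [18], every point in the closure of a semianalytic set is the origin of an analytic arc that lies in the set for $\varepsilon>0$. In the first case, apply it to $\{\pi\in\mathcal K:\Phi=0,\ F<0\}$. In the second, apply it to $\{\pi\in\mathcal K\setminus\{0\}:\Phi=0,\ F\le0\}$. Optimality then forces $J(x_\pi)=\bar J$ and $\eta=0$, and the end of the proof of Theorem 1 shows that $x_\pi\ne\bar x$. ∎

## 5 Implementation of the optimality conditions

Assumption 2 is checked at the finitely many zeros of $\bar\sigma$. Assumption 1 holds wherever $\bar p_c<0$. It is therefore automatic if $\beta=0$, and also if $\bar\sigma(0)<0$, since $\bar p_c$ is nonincreasing. For Assumption 3 there is the following test.

**Proposition 2.** *Let Assumption 1 hold, let $\phi$ be independent of the mass, and let $\bar\rho$ switch at least once. If $2\dot{\bar\omega}\ne K\bar\omega$ at some time on a burn arc, then Assumption 3 holds.*

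*Proof.* Let $\tilde p$ be as in Assumption 3, and write $\tilde p_v=\chi\bar p_v$ on that arc. Both $\tilde p_v$ and $\bar p_v$ solve $\ddot p_v=p_v\,dg(\bar r)-\dot p_vK$. The component of this equation orthogonal to $\bar\omega$ gives $\dot\chi\bar P(2\dot{\bar\omega}-K\bar\omega)=0$.

So $\chi$ equals a constant $\chi_0$ on an interval, and $(\tilde p_r,\tilde p_v)=\chi_0(\bar p_r,\bar p_v)$ on $[0,t_f]$. The final values give $\tilde p_c=\chi_0(\bar p_c+1)$. At a switching time, $0=\tilde pf_1=\chi_0$. Hence $\tilde p=0$ and $\tilde\nu=0$. ∎

The relation $2\dot\omega=K\omega$ describes a thrust direction that is fixed in an inertial frame.

The coefficients of $\Phi^{[q]}$ are obtained by integrating the variational equations up to order $q$ along the reference arcs. The inserted arcs have zero length at $\pi=0$, so they contribute only finitely many Lie derivatives at the points $(\bar x(t_i),\bar p(t_i))$. If all zeros are regular switchings, no arc is inserted. For fixed $q$, Condition 3 is a first-order statement about real polynomials. By the Tarski–Seidenberg theorem, it reduces to finitely many polynomial sign conditions on their coefficients. Theorem 2 gives no a priori bound on $q$.

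## 6 Transfer computation

Take $\mu=1/2$, $\beta=0$, $m=1$, and bodies of radius less than $1/2$. Let $1_Z$ be the unit vector of the $Z$-axis. On this axis $g=\gamma(Z)1_Z$, where $\gamma(Z)=-Z(Z^2+1/4)^{-3/2}$. The derivative $\gamma'$ vanishes at $Z_*=\pm1/\sqrt8$, and $\kappa=\gamma''(Z_*)$ has the sign of $Z_*$.

Shift the time interval to $[-T,T]$, with $T$ small. Let $\bar x$ be the motion along the axis with $\bar\omega=1_Z$, with $\bar\rho=0$ for $t<0$ and $\bar\rho=1$ for $t>0$, and with $\bar Z(0)=Z_*$ and $\dot{\bar Z}(0)=6/\kappa$. Let $P$ solve
$$
\ddot P=\gamma'(\bar Z)P,\qquad P(0)=1,\qquad \dot P(0)=0 .
$$
Then $\bar p=(-\dot P1_Z^T,P1_Z^T,-1)$ solves Eq. (2), and for a constant $A$,
$$
\bar\sigma=P-1=t^3+(A+\kappa\bar\rho)\frac{t^4}{24}+O(|t|^5).
$$
Define the target by
$$
\phi=\bar p_r(T)(r-\bar r(T))+\bar p_v(T)(v-\bar v(T))+\frac\Gamma2(Z-\bar Z(T))^2,\qquad \Gamma P(T)^2=1-\int_0^TP^3\gamma''(\bar Z)\,dt .
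$$
This gives an extremal with $\bar\nu=1$ and a single, cubic, switching. Assumptions 1 and 2 are clear. Assumption 3 holds because an added burn time $a$ at $t=0$ changes $\phi$ by $a$ to first order.

**Proposition 3.** *For small $T$ and either sign of $Z_*$, $\bar x$ is strictly better than all other nearby admissible coast-burn trajectories. It is a strict strong-local optimum if $Z_*>0$, and it is not a strong-local optimum if $Z_*<0$. In neither case does the cost grow quadratically, even in $\|r-\bar r\|_{L^1}$.*

*Proof.* For a nearby trajectory, put $z=Z-\bar Z$, $a=J-\bar J$, $b=\int|t|\,|\rho-\bar\rho|$, and
$$
E_\rho=\int|\bar\sigma||\rho-\bar\rho|,\qquad E_\omega=\int P\rho(1-\omega_Z),\qquad Q=\frac12\int P\gamma''(\bar Z)z^2+\frac\Gamma2z(T)^2 .
$$
By symmetry, the $Z$-component of $R$ is $\gamma''(\bar Z)z^2/2+O(|z|^3+X^2+Y^2)$. Gronwall's inequality gives $X^2+Y^2\le CE_\omega$, uniformly for small $T$. So for a fixed small $T$, the computation in Lemma 2 yields
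$$
a-\phi(x(T))=E_\rho+E'-Q+O(\|z\|_\infty^3),\qquad \tfrac12E_\omega\le E'\le\tfrac32E_\omega . \tag{16}
$$
Moreover, $\ddot z=\gamma'(\bar Z)z+\rho-\bar\rho$, up to a term of $L^1$-norm $O(\|z\|_\infty^2+E_\omega)$. The second primitive of $\rho-\bar\rho$ is $O(|a|+b)$, so $\|z\|_\infty\le C(|a|+b+E_\omega)$. Hence every nearby admissible trajectory with $a\le0$ satisfies
$$
|a|+E_\rho+E_\omega\le Cb^2 . \tag{17}
$$
If $\rho-\bar\rho$ has one sign, then $b\le T|a|$, and Eq. (17) forces $x=\bar x$. This proves the first claim.

Now consider any trajectory satisfying Eq. (17), with $b=\varepsilon^2>0$ small, and with $\rho=1$ on $(s_1,s_2)\cup(s_3,T)$ and $\rho=0$ elsewhere. Since $\rho-\bar\rho$ changes sign, $s_1<0<s_3$. Put $\ell=s_3-s_1$ and $\theta=s_1+s_3=s_2-a$. Then
$$
4b=2(s_1^2-s_2^2+s_3^2)=\ell^2-\theta^2+O(b^2\ell),
$$
$$
\int|t|^3|\rho-\bar\rho|=\frac{s_1^4-s_2^4+s_3^4}4=\frac b8(\ell^2+7\theta^2)+O(b^2\ell^3).
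$$
As $E_\rho\le Cb^2$, it follows that $\ell=O(\varepsilon)$ and $(s_1,s_2,s_3)=(-\varepsilon,0,\varepsilon)+O(|\theta|+\varepsilon^4)$. Writing $\mathcal R$ for terms that are $O(|\theta|\varepsilon^4+\varepsilon^6)$, we get
$$
E_\rho=\frac{\varepsilon^4}2+\varepsilon^2\theta^2+\frac{\kappa\varepsilon^5}{120}+\mathcal R .
$$

The Green function of $\ddot z=\gamma'(\bar Z)z$ satisfies $G(t,t')=G(t,0)-t'P(t)+O(|t'|^3)$, because $\gamma'(\bar Z(0))=0$. Hence $z=\varepsilon^2P+O(\varepsilon^4)$ after $s_3$, while $z=O(\varepsilon^4)$ before $s_1$. Up to $O(|\theta|\varepsilon+\varepsilon^4)$, the function $z$ equals $(t+\varepsilon)^2/2$ on $[-\varepsilon,0]$ and $\varepsilon^2-(\varepsilon-t)^2/2$ on $[0,\varepsilon]$. The square of this profile has integral $23\varepsilon^5/30$. By the choice of $\Gamma$,
$$
Q=\frac{\varepsilon^4}2+\frac\kappa2\Big(\frac{23}{30}-1\Big)\varepsilon^5+\mathcal R .
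$$
Eq. (16) becomes
$$
a-\phi(x(T))=E'+\varepsilon^2\theta^2+\frac\kappa8\varepsilon^5+O(|\theta|\varepsilon^4+\varepsilon^6). \tag{18}
$$
If $\kappa>0$, the right side is at least $\kappa\varepsilon^5/8-C\varepsilon^6>0$. So no nearby admissible trajectory other than $\bar x$ with a throttle $\rho_\pi$ has $a\le0$. By Corollary 1, $\bar x$ is a strict strong-local optimum.

Finally, take $\omega=1_Z$ and $(s_1,s_2,s_3)=(-\varepsilon_1,a,\varepsilon_1)$ with $|a|\le\varepsilon_1^2$. Eq. (16) gives $\phi(x(T))=a+O(\varepsilon_1^4)$. So some $a=O(\varepsilon_1^4)$ makes the trajectory admissible. It satisfies Eq. (17), and Eq. (18) gives
$$
J-\bar J=\frac\kappa8\varepsilon_1^5+O(\varepsilon_1^6),\qquad\text{while}\qquad\|r-\bar r\|_{L^1}\ge\alpha\varepsilon_1^2 .
$$
This excludes quadratic growth, and it excludes optimality when $\kappa<0$. ∎

The case $Z_*<0$ also shows that the number three in Corollary 1 cannot be lowered.

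## 7 Conclusions

For normal bang-bang extremals satisfying Assumptions 1–3, the regularity, no-fold and terminal positivity hypotheses of Ref. [1] have been replaced by a finite-dimensional condition that is both necessary and sufficient for strong-local optimality. At most four switchings are needed near each zero of the switching function. For analytic targets, strict optimality is always visible at a finite order and comes with a power-law growth of the cost. The example shows that both the additional arcs and the higher-order terms can decide the answer. Extremals that meet the Fuller set are not covered, and no bound on the order $q$ has been obtained.
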